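\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\supp}{supp}

\title{A Short Convergence Proof for Iterative Hard Thresholding Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative hard thresholding (IHT) is a standard method for minimizing a loss under a sparsity or rank constraint. Jain, Tewari and Kar proved that, for any restricted condition number $\kappa$, IHT reaches the best $s^*$-sparse objective value at a geometric rate if it keeps $s\ge 32\kappa^2s^*$ coordinates. Existing proofs first establish a special inequality for the thresholding operator, and then either track the gradient over several support sets or telescope a weighted sum of distances. We give a proof that needs none of these steps. It compares the next iterate with one random $s$-sparse vector, and uses only the fact that thresholding returns a nearest sparse point. The proof lowers the constant $32$ to $9$ at the original step size, and applies equally to low-rank matrices. With one more coin toss, it gives a contraction at every iteration under the sharp condition $s>\kappa^2s^*$ for the step size $1/L$.
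\end{abstract}

\section{Introduction}
Many estimation problems have far more parameters than observations, and become well posed only when the parameter is required to be sparse or of low rank. Minimizing a loss under such a constraint is NP-hard in general \cite{Natarajan}. Useful guarantees are nevertheless possible when the loss satisfies restricted strong convexity (RSC) and restricted strong smoothness (RSS). We write $\alpha$ and $L$ for the two parameters, and $\kappa=L/\alpha$.

One of the cheapest algorithms in this setting is iterative hard thresholding (IHT), which takes a gradient step and then keeps the $s$ largest coordinates \cite{BD,GK}. Early recovery guarantees required $\kappa$ to lie below a small absolute constant. Jain, Tewari and Kar \cite[Theorem 1]{JTK} removed this restriction by enlarging the projection. They showed that with $s\ge32\kappa^2s^*$ and step size $2/(3L)$, IHT comes within $\epsilon$ of the best $s^*$-sparse objective value in $O(\kappa\log(1/\epsilon))$ iterations. The loss need not be convex, and its gradient need not vanish at the sparse optimum $\theta^*$. This paper gives a simpler proof of their theorem.

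\subsection{Overheads of Existing Proofs}\label{sec:prior}
The original argument \cite{JTK} starts from a strengthened projection inequality for the thresholding operator $P_s$. It then bounds the gradient on various unions and differences of three supports, those of $\theta^*$ and of two consecutive iterates.

The simplest proof we are aware of is due to Liu and Barber \cite[Lemma 1 and Theorem 1]{LB}, and was recast in terms of a three-point lemma by de Vazelhes, Yuan and Gu \cite[Lemma 3.2 and Theorem 3.4]{VYG}. It has three stages. The first is the \emph{relative concavity} inequality
\[
\ip{y-P_s(z)}{z-P_s(z)}\le \tfrac12\sqrt{s^*/s}\;\|y-P_s(z)\|_2^2\qquad(\|y\|_0\le s^*),
\]
which is proved by comparing retained and discarded entries and optimizing over the overlap of two supports. The second is a recursion that couples the objective gap with two consecutive distances to $\theta^*$. The third is a geometrically weighted telescoping sum. The outcome bounds the best iterate in terms of the initial \emph{distance} to $\theta^*$. To reach the form in \cite{JTK}, one also notes that the objective is monotone and converts that distance into an objective gap.

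Other analyses prove different statements. Bounds on the expansiveness of $P_s$ \cite{SL} control the distance to $\theta^*$ up to a residual term that depends on $\nabla f(\theta^*)$. Zhang \cite{Zhang} obtains sharp conditions in the low-rank case, but assumes that the gradient vanishes at the target.

\subsection{Overview of Results}
An IHT step minimizes a quadratic model of the loss over all $s$-sparse vectors. If the feasible set were convex, we could evaluate the model at a point on the segment from the current iterate to $\theta^*$, and a contraction would follow at once. Here that point may have $s^*$ nonzero entries too many. Our observation is that it is the \emph{mean} of a random $s$-sparse vector with small variance. This suffices, since the expectation of a quadratic depends only on two moments.

The whole proof therefore consists of computing two moments of a two-valued random variable (Lemma~\ref{lem:main}) and one chain of four inequalities (Theorem~\ref{thm:main}). It never compares the sizes of two entries, looks at the support of the next iterate, or estimates a norm of the gradient. At the step size of \cite{JTK} it needs only $s\ge9\kappa^2s^*$, and it shrinks the objective gap by the factor $1-1/(3\kappa)$ per iteration, where \cite{JTK} obtain $1-1/(12\kappa)$. The same argument covers low-rank matrices (Theorem~\ref{thm:matrix}). A small refinement reaches the sharp sparsity threshold found in \cite{LB} (Theorem~\ref{thm:sharp}).

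The ingredients have their own history. The quadratic model underlies the early work on IHT \cite{BD,GK}, and the insight that $s\gg s^*$ makes it cheap to discard coordinates is from \cite{JTK}. Comparison with a point on the segment is Nesterov's argument for convex problems \cite{Nesterov}. Replacing a vector by a random sparse vector with the same mean is Maurey's empirical method \cite{Pisier}, which was used for sparse loss minimization in \cite{SSZ}. Dropping random coordinates and rescaling the rest is also familiar from gradient compression \cite{Wangni}. Our contribution is to combine these ideas into an analysis of IHT, which to our knowledge has not been done before.

\subsection{Organization of the Paper}
Section~\ref{sec:prob} states the assumptions. Section~\ref{sec:algo} contains the complete proof of the main theorem and of its low-rank counterpart. Section~\ref{sec:sharp} gives the refinement, on which the main theorem does not depend. Section~\ref{sec:conc} discusses the scope of the method.

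\section{Problem Setup and Notations}\label{sec:prob}
{\bf High-dimensional Sparse Estimation.} Let $f:\R^p\to\R$ be differentiable. A vector $\theta$ is $k$-sparse if its number of nonzero entries $\|\theta\|_0$ is at most $k$. Given integers $1\le s^*\le s$, we seek an $s$-sparse vector whose objective value is at most
\[
\min_{\|\theta\|_0\le s^*}f(\theta)+\epsilon .
\]

\begin{definition}[RSC Property]
The function $f$ has RSC parameter $\alpha>0$ at level $k$ if, whenever $\|\theta_1\|_0+\|\theta_2\|_0\le k$,
\begin{equation}\label{eq:rsc}
f(\theta_1)-f(\theta_2)\ge\ip{\nabla f(\theta_2)}{\theta_1-\theta_2}+\frac\alpha2\|\theta_1-\theta_2\|_2^2 .
\end{equation}
\end{definition}

\begin{definition}[RSS Property]
The function $f$ has RSS parameter $L$ at level $k$ if, whenever $\|\theta_1\|_0+\|\theta_2\|_0\le k$,
\begin{equation}\label{eq:rss}
f(\theta_1)-f(\theta_2)\le\ip{\nabla f(\theta_2)}{\theta_1-\theta_2}+\frac L2\|\theta_1-\theta_2\|_2^2 .
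\end{equation}
\end{definition}

In \cite{JTK} both properties are assumed at level $2s+s^*$. We need only the following part of that hypothesis.

\begin{assumption}\label{ass}
For every $s$-sparse $\theta_2$, inequality \eqref{eq:rsc} holds for all $s^*$-sparse $\theta_1$, and inequality \eqref{eq:rss} holds for all $s$-sparse $\theta_1$.
\end{assumption}

Applying both inequalities to a coordinate vector and the origin shows that $\alpha\le L$.

\medskip\noindent
{\bf Low-rank Matrix Regression.} Here the variable is a matrix $W\in\R^{p_1\times p_2}$. The definitions and Assumption~\ref{ass} are read with rank in place of $\|\cdot\|_0$, and with the Frobenius norm and inner product.

\section{Iterative Hard-thresholding Method}\label{sec:algo}
The method is given in Algorithm~\ref{algo:iht}. The operator $P_s$ keeps $s$ entries of largest magnitude, with ties broken arbitrarily, and sets the others to zero. We use only its defining property as a projection: $P_s(z)$ is a nearest $s$-sparse vector to $z$. The starting point in \cite{JTK} is the origin, but any $s$-sparse point will do.

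\begin{algorithm}[t]
\caption{Iterative Hard-thresholding}\label{algo:iht}
\begin{algorithmic}[1]
\STATE {\bf Input}: objective $f$, projection size $s$, step size $\eta$, an $s$-sparse point $\theta^0$
\FOR{$t=0,1,2,\dots$}
\STATE $\theta^{t+1}=P_s\big(\theta^t-\eta\nabla f(\theta^t)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following lemma says that, on average, one can move a fraction $\lambda$ of the way to $\theta^*$ without leaving the set of $s$-sparse vectors. The randomness belongs to the analysis alone, and every expectation below is a finite sum.

\begin{lemma}\label{lem:main}
Let $0<\lambda<1$ and $s^*\le\lambda^2s$. For any $s$-sparse $\theta$ and any $s^*$-sparse $\theta^*$, there is a random $s$-sparse vector $u$ such that
\begin{equation}\label{eq:moments}
\E[u-\theta]=\lambda(\theta^*-\theta),\qquad \E\|u-\theta\|_2^2\le2\lambda^2\|\theta^*-\theta\|_2^2 .
\end{equation}
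\end{lemma}

\begin{proof}
If $s>p$, take $u=\theta+\lambda(\theta^*-\theta)$. Otherwise fix a set $S\supseteq\supp(\theta)$ of size $s$, and let $R$ be a uniformly random subset of $S$ of size $s^*$. Put $\rho=s^*/s\le\lambda^2$ and $a=\frac{\lambda-\rho}{1-\rho}\in[0,\lambda]$, and define
\begin{equation}\label{eq:xi}
u_i=(1-\xi_i)\theta_i+\xi_i\theta^*_i,\qquad\text{where}\quad
\xi_i=\begin{cases}1,& i\in R,\\ a,& i\in S\setminus R,\\ \lambda,& i\notin S.\end{cases}
\end{equation}
Then $u$ is supported in $(S\setminus R)\cup\supp(\theta^*)$, so it is $s$-sparse. Each $i\in S$ lies in $R$ with probability $\rho$, so
\[
\E\xi_i=\rho+(1-\rho)a=\lambda,\qquad \E\xi_i^2=\rho+(1-\rho)a^2\le2\lambda^2 .
\]
For $i\notin S$ these moments are $\lambda$ and $\lambda^2$. Since $u_i-\theta_i=\xi_i(\theta^*_i-\theta_i)$, we get \eqref{eq:moments}.
\end{proof}

We now compare the IHT step with this random vector.

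\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption~\ref{ass}, and run Algorithm~\ref{algo:iht} with $0<\eta\le1/L$ and $s\ge4s^*/(\eta\alpha)^2$. Then, for every $s^*$-sparse $\theta^*$ and every $t\ge0$,
\begin{equation}\label{eq:contract}
f(\theta^{t+1})-f(\theta^*)\le\Big(1-\frac{\eta\alpha}{2}\Big)\big(f(\theta^t)-f(\theta^*)\big).
\end{equation}
In particular, let $\eta=\frac2{3L}$ and $s\ge9(L/\alpha)^2s^*$, and let $\Delta>0$ be any upper bound on $f(\theta^0)-f(\theta^*)$. Then for every $\epsilon>0$, every iterate with $\tau\ge\frac{3L}{\alpha}\log\frac{\Delta}{\epsilon}$ satisfies
\[
f(\theta^\tau)-f(\theta^*)\le\epsilon .
\]
\end{theorem}

\begin{proof}
Let $g=\nabla f(\theta^t)$ and
\[
Q(v)=\ip{g}{v-\theta^t}+\frac1{2\eta}\|v-\theta^t\|_2^2=\frac1{2\eta}\|v-(\theta^t-\eta g)\|_2^2-\frac\eta2\|g\|_2^2 .
\]
By the second expression, $\theta^{t+1}$ minimizes $Q$ over all $s$-sparse vectors. Take $u$ from Lemma~\ref{lem:main} with $\theta=\theta^t$ and $\lambda=\eta\alpha/2\le1/2$. Then
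\begin{equation}\label{eq:chain}
\begin{aligned}
f(\theta^{t+1})-f(\theta^t)&\stackrel{\zeta_1}{\le}Q(\theta^{t+1})\stackrel{\zeta_2}{\le}\E\,Q(u)\\
&\stackrel{\zeta_3}{\le}\lambda\Big(\ip{g}{\theta^*-\theta^t}+\frac\alpha2\|\theta^*-\theta^t\|_2^2\Big)\stackrel{\zeta_4}{\le}\lambda\big(f(\theta^*)-f(\theta^t)\big),
\end{aligned}
\end{equation}
where $\zeta_1$ is RSS with $L\le1/\eta$, $\zeta_2$ holds because $u$ is always $s$-sparse, $\zeta_3$ is \eqref{eq:moments} with $\lambda/\eta=\alpha/2$, and $\zeta_4$ is RSC. This is \eqref{eq:contract}.

Iterating gives $f(\theta^\tau)-f(\theta^*)\le(1-\lambda)^\tau\Delta\le e^{-\lambda\tau}\Delta$. For $\eta=\frac2{3L}$ we have $\lambda=\frac{\alpha}{3L}$ and $4/(\eta\alpha)^2=9(L/\alpha)^2$, which gives the second claim.
\end{proof}

Theorem 1 of \cite{JTK} is the special case in which $s\ge32(L/\alpha)^2s^*$, $\theta^0=0$, and $\theta^*$ minimizes $f$ over the $s^*$-sparse vectors. The iteration count there is written with $\Delta=f(\theta^0)$, which is a valid choice whenever $f(\theta^*)\ge0$. Such a normalization is implicit in that statement, since adding a constant to $f$ changes neither the iterates nor the gap.

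\subsection{Low-rank Matrix Regression}
For matrices, $P_s$ is replaced by the operator $PM_s$ that truncates a singular value decomposition after its $s$ leading terms. By the Eckart--Young theorem \cite{EY}, $PM_s(Z)$ is a nearest matrix of rank at most $s$ to $Z$ in Frobenius norm. The construction \eqref{eq:xi} now acts on columns, taken in a suitable basis.

\begin{theorem}\label{thm:matrix}
Let $f:\R^{p_1\times p_2}\to\R$ satisfy Assumption~\ref{ass}, and let $0<\eta\le1/L$ and $s\ge4s^*/(\eta\alpha)^2$. Let $W^0$ have rank at most $s$, and set $W^{t+1}=PM_s(W^t-\eta\nabla f(W^t))$. Then, for every $W^*$ of rank at most $s^*$ and every $t\ge0$,
\[
f(W^{t+1})-f(W^*)\le\Big(1-\frac{\eta\alpha}{2}\Big)\big(f(W^t)-f(W^*)\big).
\]
\end{theorem}

\begin{proof}
Write $W=W^t$ and $\lambda=\eta\alpha/2$. The chain \eqref{eq:chain} applies once we have a random matrix $U$ of rank at most $s$ that satisfies the analogue of \eqref{eq:moments}. If $s>p_2$, take $U=W+\lambda(W^*-W)$. Otherwise let $V=[v_1,\dots,v_{p_2}]$ be an orthogonal matrix of right singular vectors of $W$, ordered so that the columns of $WV$ outside $S=\{1,\dots,s\}$ vanish. Let $\Xi$ be the diagonal matrix with the entries $\xi_1,\dots,\xi_{p_2}$ of \eqref{eq:xi}, and set
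\begin{equation}\label{eq:U}
U=\big(WV(I-\Xi)+W^*V\Xi\big)V^T .
\end{equation}
The matrix $WV(I-\Xi)$ has at most $|S\setminus R|=s-s^*$ nonzero columns, and $W^*V\Xi$ has rank at most $s^*$. So $U$ has rank at most $s$. Moreover $U-W=(W^*-W)V\Xi V^T$. Hence $\E[U-W]=\lambda(W^*-W)$ and
\[
\E\|U-W\|_F^2=\sum_i\E[\xi_i^2]\,\|(W^*-W)v_i\|_2^2\le2\lambda^2\|W^*-W\|_F^2 .\qedhere
\]
\end{proof}

\section{The Sharp Projection Size}\label{sec:sharp}
At step size $1/L$, Theorem~\ref{thm:main} asks for $s\ge4\kappa^2s^*$, whereas Liu and Barber \cite{LB} need only $s>\kappa^2s^*$. In this section we remove the factor $4$. The idea is to make room for $\supp(\theta^*)$ only with a certain probability, and otherwise to stay inside the current support.

\begin{lemma}\label{lem:sharp}
Let $0<\mu\le1$ and $\rho=s^*/s<\mu^2$, and set
\begin{equation}\label{eq:lambda}
\lambda=\frac{\mu^2-\rho}{\mu-2\rho+\mu\rho}.
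\end{equation}
Then $0<\frac{\mu-\sqrt\rho}{1-\sqrt\rho}\le\lambda\le\mu$. For any $s$-sparse $\theta$ and any $s^*$-sparse $\theta^*$, there is a random $s$-sparse vector $u$ such that
\[
\E[u-\theta]=\lambda(\theta^*-\theta),\qquad\E\|u-\theta\|_2^2\le\lambda\mu\|\theta^*-\theta\|_2^2 .
\]
The same holds for matrices, with rank in place of sparsity.
\end{lemma}

The computation is carried out in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Let $f$ satisfy Assumption~\ref{ass}, and run Algorithm~\ref{algo:iht} with $0<\eta\le1/L$ and $s>s^*/(\eta\alpha)^2$. Define $\lambda$ by \eqref{eq:lambda} with $\mu=\eta\alpha$. Then, for every $s^*$-sparse $\theta^*$ and every $t\ge0$,
\[
f(\theta^{t+1})-f(\theta^*)\le(1-\lambda)\big(f(\theta^t)-f(\theta^*)\big).
\]
The same holds for the low-rank iteration.
\end{theorem}

\begin{proof}
Use the random point of Lemma~\ref{lem:sharp} in \eqref{eq:chain}. Step $\zeta_3$ holds because $\frac{\lambda\mu}{2\eta}=\lambda\cdot\frac\alpha2$, and the other three steps are unchanged.
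\end{proof}

For $\eta=1/L$, Lemma~\ref{lem:sharp} gives $1-\lambda\le(1-1/\kappa)/(1-\sqrt{s^*/s})$. The right-hand side is the rate in \cite{LB}, and here it holds for the objective gap at each iteration until that gap becomes nonpositive. The threshold $\kappa^2s^*$ cannot be lowered at this step size. Indeed, when $s^*\le s<\kappa^2s^*$ and $s+s^*\le p$, Liu and Barber \cite[Theorem 2 and Lemma 1]{LB} construct a function satisfying Assumption~\ref{ass} and an $s$-sparse starting point at which IHT stalls above the best $s^*$-sparse value.

\section{Discussion and Conclusions}\label{sec:conc}
We have shown that the guarantee of Jain, Tewari and Kar follows from the usual argument for projected gradient descent on a convex set, once the point on the segment is replaced by a random feasible point with the same mean. The proof also shows where the factor $\kappa^2$ comes from. In units of $\|\theta^*-\theta^t\|_2^2/(2\eta)$, a move of relative length $\lambda$ costs $\lambda^2$, keeping it sparse costs at most $s^*/s$, and strong convexity pays back $\lambda\eta\alpha$. The choice $\lambda=\eta\alpha/2$ leaves room for $s^*/s\le(\eta\alpha)^2/4$.

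The statistical bounds in \cite[Section 4]{JTK} use the convergence theorem only through its conclusion, so Theorem~\ref{thm:main} can be substituted there. Since \eqref{eq:contract} concerns a single step from an arbitrary $s$-sparse point, it also holds for hard thresholding pursuit \cite{Foucart}, which minimizes $f$ over the new support after each step. We have not treated the two-stage and partial thresholding methods of \cite{JTK}. Our argument also relies on an exact projection, so it does not replace the theory of \cite{LB} for other thresholding operators.

The feasible set enters \eqref{eq:chain} only through the two moment conditions \eqref{eq:moments}. It is natural to ask which other structured sets admit random points of this kind, since each of them would inherit the same guarantee.

\begin{thebibliography}{99}

\bibitem{Natarajan}
B.~K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM Journal on Computing}, 24(2):227--234, 1995.

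\bibitem{BD}
T.~Blumensath and M.~E. Davies. Iterative thresholding for sparse approximations. \emph{Journal of Fourier Analysis and Applications}, 14:629--654, 2008.

\bibitem{GK}
R.~Garg and R.~Khandekar. Gradient descent with sparsification: an iterative algorithm for sparse recovery with restricted isometry property. In \emph{ICML}, 2009.

\bibitem{JTK}
P.~Jain, A.~Tewari, and P.~Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In \emph{NIPS}, pages 685--693, 2014. arXiv:1410.5137.

\bibitem{LB}
H.~Liu and R.~Foygel Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. \emph{Information and Inference}, 9(4), 2020. Statements are numbered as in arXiv:1804.08841.

\bibitem{VYG}
W.~de Vazelhes, X.-T. Yuan, and B.~Gu. Optimization over sparse support-preserving sets: two-step projection with global optimality guarantees. In \emph{ICML}, 2025. arXiv:2506.08558.

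\bibitem{SL}
J.~Shen and P.~Li. A tight bound of hard thresholding. \emph{Journal of Machine Learning Research}, 18, 2018. arXiv:1605.01656.

\bibitem{Zhang}
Teng Zhang. Critical-point characterization of rank-constrained optimization and global convergence of projected gradient descent. arXiv:2403.02704.

\bibitem{Nesterov}
Yu.~Nesterov. Gradient methods for minimizing composite functions. \emph{Mathematical Programming}, 140:125--161, 2013.

\bibitem{Pisier}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. In \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{SSZ}
S.~Shalev-Shwartz, N.~Srebro, and T.~Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM Journal on Optimization}, 20(6):2807--2832, 2010.

\bibitem{Wangni}
J.~Wangni, J.~Wang, J.~Liu, and T.~Zhang. Gradient sparsification for communication-efficient distributed optimization. In \emph{NeurIPS}, 2018.

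\bibitem{EY}
C.~Eckart and G.~Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika}, 1(3):211--218, 1936.

\bibitem{Foucart}
S.~Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. \emph{SIAM Journal on Numerical Analysis}, 49(6):2543--2563, 2011.

\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:sharp}}\label{app:sharp}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
Since $\rho<\mu^2\le\mu$, the numbers
\[
a=\frac{\mu^2-\rho}{\mu-\rho},\qquad q=\frac{a}{\mu-\rho+a\rho}
\]
are positive. The definition of $q$ can be rewritten as
\begin{equation}\label{eq:aq}
(1-q\rho)\,a=q(\mu-\rho).
\end{equation}
Let $D=\mu-2\rho+\mu\rho$ be the denominator in \eqref{eq:lambda}. Expanding shows that
\[
\mu D=(\mu-\rho)^2+\rho(\mu^2-\rho)=(\mu^2-\rho)+\rho(1-\mu)^2 .
\]
The first expression gives $D>0$ and $q=(\mu^2-\rho)/(\mu D)$, so that $\lambda=q\mu$. The second gives $q\le1$, and hence $\lambda\le\mu$. For the lower bound on $\lambda$, put $r=\sqrt\rho<\mu$. Then $(\mu+r)(1-r)-D=r(1+r)(1-\mu)\ge0$, and therefore
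\[
\lambda=\frac{(\mu-r)(\mu+r)}{D}\ge\frac{\mu-r}{1-r}>0 .
\]

We now construct $u$. If $s>p$, the point $u=\theta+\lambda(\theta^*-\theta)$ works, because $\lambda^2\le\lambda\mu$. Otherwise choose $S$ and $R$ as in Lemma~\ref{lem:main}, and independently toss a coin that shows heads with probability $q$. Set $u_i=(1-\xi_i)\theta_i+\xi_i\theta_i^*$, with $\xi$ chosen as follows.

\medskip\noindent
{\bf Heads}: $\xi_i=1$ on $R$, $\xi_i=a$ on $S\setminus R$, and $\xi_i=\mu$ outside $S$. Then $u$ is supported in $(S\setminus R)\cup\supp(\theta^*)$.

\medskip\noindent
{\bf Tails}: $\xi_i=a$ on $S$, and $\xi_i=0$ outside $S$. Then $u$ is supported in $S$.

\medskip\noindent
In both cases $u$ is $s$-sparse. For $i\notin S$ we have $\E\xi_i=q\mu$ and $\E\xi_i^2=q\mu^2$. For $i\in S$, the variable $\xi_i$ is assigned the value $1$ with probability $q\rho$ and the value $a$ otherwise, so \eqref{eq:aq} gives
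\begin{align*}
\E\xi_i&=q\rho+(1-q\rho)a=q\rho+q(\mu-\rho)=q\mu,\\
\E\xi_i^2&=q\rho+(1-q\rho)a^2=q\rho+q(\mu-\rho)a=q\mu^2 .
\end{align*}
Thus $\E\xi_i=\lambda$ and $\E\xi_i^2=\lambda\mu$ for every $i$. The claim follows from $u_i-\theta_i=\xi_i(\theta_i^*-\theta_i)$.

For matrices, the case $s>p_2$ is handled by the deterministic point as above. Otherwise define $U$ by \eqref{eq:U} with this $\xi$. On heads, $U$ has rank at most $s$ by the argument in Theorem~\ref{thm:matrix}. On tails, the columns of $UV$ outside $S$ vanish, so the rank is again at most $s$. The two moments follow from $U-W=(W^*-W)V\Xi V^T$ as before.
\end{proof}

\end{document}
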